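# Backstepping Can Destabilize Coupled Reaction-Advection-Diffusion Systems When the Target Retains the Advection Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backstepping controller of Vazquez and Krstic for coupled reaction-advection-diffusion systems is stated to be stabilizing whenever the damping of its target system is large enough. We show that this is false. Suppose that, at the uncontrolled end, advection couples the fastest and slowest states in both directions, and take the damping $cI$ with $c$ large. Then every kernel either has gain above $\exp(c/\log^{17}c)$ or produces a closed-loop growth rate of at least $(\epsilon_1(0)/\epsilon_n(0)-1-o(1))c$. For constant diffusivities this rate is sharp, and the usual kernels have gain $\exp O(\sqrt c)$, so they destabilize. We also construct stable two-state plants that every kernel destabilizes for all large $c$, whatever its gain. Removing the off-diagonal advection from the target restores stabilization at any rate.

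## I. Introduction

Vazquez and Krstic [1] extended the design of [2] to $n$ coupled parabolic equations with distinct, spatially-varying diffusivities and full advection and reaction matrices. Their target system keeps the advection, replaces the reaction by a diagonal damping $-C$, and contains a trace term $G(x)w_x(0,t)$ with $G$ strictly lower triangular. Their Theorem 1 asserts exponential stability once the entries of $C$ exceed a threshold that depends only on diffusion and advection. We show that no such threshold exists in general. The trace term feeds fast states into slow ones, and the upper triangular part of the advection matrix feeds them back. Increasing the damping can strengthen this loop, because $G$ can grow exponentially in $\sqrt c$. The main difficulty is that the kernel equations contain free boundary data, which change $G$ and may be tuned to $C$. Our lower bounds allow for such tuning.

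The kernel construction of [1] rests on the hyperbolic theory of [3] and is reviewed in [4]. Deutscher and Kerschbaum [5] extended it to integro-differential equations and mixed boundary conditions. They assume diagonal advection, so their target is a cascade and is not affected by our results. We know of no earlier counterexample to [1]. Our proofs use Birkhoff's asymptotic solutions [6], and they recover a function on an initial interval from an approximate Laplace transform, as in Simon's inverse spectral theory [7]. The sign argument in Section IV is modeled on the parity interlacing obstruction of Youla, Bongiorno and Lu [8]. Kernel bounds of the form $\exp O(\sqrt c)$ are known in the scalar case [9].

Section II states the results. Section III proves the general lower bound, and Section IV constructs the plants for which every kernel fails. Section V solves the kernel equations, proves sharpness and corrects the design. Section VI concludes.

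## II. Coupled reaction-advection-diffusion systems and main results

For $n\ge2$ and $x\in[0,1]$, consider

$$u_t=\mathcal Au:=(\Sigma u_x)_x+\Phi u_x+\Lambda u,\qquad u(0,t)=0,\quad u(1,t)=U(t).\tag{1}$$

The coefficients are real, with $\Sigma=\operatorname{diag}(\epsilon_i)\in C^3$, $\Phi=(\phi_{ij})\in C^2$, $\Lambda\in C^1$, and $\epsilon_1(x)>\dots>\epsilon_n(x)>0$. The transformation and the feedback law are

$$Tu(x)=u(x)-\int_0^xK(x,\xi)u(\xi)\,d\xi,\qquad U=\int_0^1K(1,\xi)u(\xi)\,d\xi.\tag{2}$$

Let $C=\operatorname{diag}(c_i)$ with $c_i>0$, and let $\tilde\Phi$ be the advection matrix of the target. We call a real bounded measurable $K$ a *kernel for $(\tilde\Phi,C)$* if there is a real bounded strictly lower triangular $G(x)$ with the following property. For every $u\in H^2$ with $u(0)=0$, the function $w=Tu$ belongs to $H^2$ and

$$T\mathcal Au=(\Sigma w')'+\tilde\Phi w'-Cw-Gw'(0).\tag{3}$$

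Note that $w(0)=0$ and $w'(0)=u'(0)$.

The design in [1] has $\tilde\Phi=\Phi$. Its kernel equations are the conditions obtained from (3) by integration by parts [1, Sec. III-B], supplemented by artificial data $K_{ij}(1,\xi)=l_{ij}(\xi)$ for $i>j$. Our definition covers every choice of these data.

A *closed-loop eigenvalue* is a number $s$ such that $\mathcal Au=su$ has a nonzero solution with $u(0)=Tu(1)=0$. Then $e^{st}u$ solves (1)–(2). The controller in [1] has an additional term $b(t)$, which vanishes for such initial data.

Set

$$\theta_*=\frac{\epsilon_1(0)}{\epsilon_n(0)}-1>0.$$

**Theorem 1.** *Assume $\phi_{1n}(0)\phi_{n1}(0)\ne0$ and let $0<\theta<\theta_*$. There is $c_0$, depending only on the plant and $\theta$, such that for $c\ge c_0$ every kernel for $(\Phi,cI)$ with*

$$\|K(1,\cdot)\|_{L^2}\le\exp\big(c/(\log c)^{17}\big)\tag{4}$$

*has a closed-loop eigenvalue with $\operatorname{Re}s>\theta c$.*

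This leaves open whether enormous gains could rescue the design. For some plants they cannot.

**Theorem 2.** *Let $\beta>1$, $0<\theta<\beta^2-1$, and let $m\ge2$ be an integer. There are $\phi_0\in C^m$ and $\lambda_0\in C^\infty$ such that the plants*

$$u_{1,t}=u_{1,xx}+\delta_1\phi_0u_{2,x},\qquad u_{2,t}=\beta^{-2}u_{2,xx}-\delta_2\lambda_0u_1,\tag{5}$$

*with $\delta_1>0$, have the following properties.*

*(a) If $\delta_2>0$, then for all sufficiently large $c$ every kernel for $(\Phi,cI)$ has a real closed-loop eigenvalue $s>\theta c$.*

*(b) For every positive diagonal $C$ there is $\delta_2\in\mathbb R$ such that every kernel for $(\Phi,C)$ has a positive closed-loop eigenvalue.*

For small $\delta_1,\delta_2$, the energy identity and Poincaré's inequality show that (5) is exponentially stable with $U=0$.

The last theorem supplies kernels, shows that $\theta_*$ is optimal, and corrects the design. Write $\bar c=\max_i c_i$.

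**Theorem 3.** *(a) Let $\Sigma$ be constant. For every $C$ and all bounded measurable data $l_{ij}$, the kernel equations define a kernel for $(\Phi,C)$ with*

$$\sup|K|\le(1+\sup|l|)\exp\big(A\sqrt{1+\bar c}\,\big),\tag{6}$$

*where $A$ depends only on the plant.*

*(b) Let $\Sigma$ be constant. As $c\to\infty$, there are kernels for $(\Phi,cI)$, bounded by $\exp O(\sqrt c)$, all of whose closed-loop eigenvalues satisfy $\operatorname{Re}s\le(\theta_*+o(1))c$.*

*(c) For every plant (1), every $C$, and $\tilde\Phi=\operatorname{diag}(\phi_{11},\dots,\phi_{nn})$, there is a kernel satisfying (6) with $l=0$. For $u_0\in H^1$ with $u_0(0)=Tu_0(1)=0$, the closed loop satisfies*

$$\|u(t)\|_{H^1}\le A_Ce^{-t\min_i c_i}\|u_0\|_{H^1},$$

*where $A_C$ depends on the plant and on $C$.*

For a simple example, take constants $\epsilon_1>\epsilon_2>0$ and $\phi\ne0$, and

$$u_{1,t}=\epsilon_1u_{1,xx}+\phi u_{2,x},\qquad u_{2,t}=\epsilon_2u_{2,xx}+\phi u_{1,x}.$$

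With $U=0$ the advection drops out of the energy identity, so this plant is exponentially stable. By Theorems 1 and 3(a), the controller of [1] with $C=cI$ and data $l_{21}$ of size $\exp O(\sqrt c)$ makes it unstable for all large $c$.

The error in [1] is in the proof of its Proposition 1. There $\int w^TQ\Phi w_x$ is estimated in $Q$-weighted norms with the constant $\|\Phi\|$, whereas the required constant is $\|Q^{1/2}\Phi Q^{-1/2}\|$. The weights $Q$ are chosen later in terms of $G$, which depends on $C$ and $\Lambda$.

## III. A lower bound on the closed-loop growth rate (proof of Theorem 1)

Throughout this section $K$ is a kernel for $(\Phi,cI)$ and $c\ge1$. Constants in $O(\cdot)$ and $\lesssim$ depend only on the plant and $\theta$. Those in $O_K(\cdot)$ may depend on everything except the spectral parameter. Put

$$\sigma=\operatorname{diag}(\sigma_i)=\Sigma(0)^{1/2},\qquad \ell_i(x)=\int_0^x\epsilon_i^{-1/2},\qquad \ell=\operatorname{diag}(\ell_i),\qquad \Gamma=G\sigma^{-1}.$$

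We use principal square roots $k=\sqrt s$ and $p=\sqrt{s+c}$, so $\operatorname{Re}k\le\operatorname{Re}p$. We also need the following classical fact [7, Appendix 2].

**(U)** *If $e^{-\rho t}f\in L^2(0,\infty)$ for some $\rho$, and the Laplace transform of $f$ is $O(e^{-t_0p})$ as $p\to+\infty$, then $f=0$ a.e. on $(0,t_0)$.*

### A. The characteristic matrix

**Lemma 1.** *Let $\Phi_1\in C^2$ and $\Lambda_1\in C^1$. For some $k_*\ge1$, the equation $(\Sigma y')'+\Phi_1y'+\Lambda_1y=k^2y$ has matrix solutions $Y^\pm$, holomorphic in $\operatorname{Re}k>k_*$, such that uniformly on $[0,1]$*

$$Y^\pm=\big(I\pm B/k+O(k^{-2})\big)De^{\pm k\ell},$$

$$(Y^\pm)'=\big((\pm kI+B)\Sigma^{-1/2}+D'D^{-1}+O(k^{-1})\big)De^{\pm k\ell}.$$

*Here $D(x)$ is positive diagonal, $D(0)=I$, $B(x)$ is continuous, and $B_{ij}=(\Phi_1)_{ij}\sqrt{\epsilon_j}/(\epsilon_j-\epsilon_i)$ for $i\ne j$.*

*Proof.* This is the construction of [6]. The first-order system for $(y,\Sigma y'/k)$ has leading part $k$ times a matrix with the distinct real eigenvalues $\pm\epsilon_i^{-1/2}$. Diagonalize this matrix. A further substitution $I+T_1/k+T_2/k^2$, with $T_1\in C^2$ and $T_2\in C^1$, makes the system diagonal up to $O(k^{-2})$.

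For each solution, factor out its exponential and integrate each component from the endpoint that keeps the integrating factor bounded. The same endpoints work on the whole half-plane, and the integral equations are contractions for large $|k|$. Substitution in the equation gives $(\epsilon_i/\epsilon_j-1)B_{ij}+(\Phi_1)_{ij}\epsilon_j^{-1/2}=0$. ∎

Apply the lemma to $\mathcal A$, and from now on let $Y^\pm$ and $B$ refer to that case. Set $\Psi=Y^+-Y^-Y^-(0)^{-1}Y^+(0)$. Then $\Psi(0)=0$, column $j$ of $\Psi$ is $O(e^{\ell_j(x)\operatorname{Re}k})$, and

$$J:=\frac{\sigma\Psi'(0)}{2k}=I+\frac{B(0)}k+O(k^{-2}).$$

Next apply the lemma to $(\Sigma z')'-(\Phi^Tz)'=p^2z$, and let $Z^\pm$ be the transposed solutions. Then

$$Z^-=E\big(I+M/p+O(p^{-2})\big),\qquad M_{ij}=\frac{\phi_{ij}\sqrt{\epsilon_i}}{\epsilon_i-\epsilon_j}\quad(i\ne j),\tag{7}$$

where $E=\operatorname{diag}(E_i)$, $E_i=d_i(x)e^{-p\ell_i(x)}$, $d_i>0$ and $d_i(0)=1$.

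The matrix $Z=Z^--Z^-(1)Z^+(1)^{-1}Z^+$ vanishes at $x=1$. Row $i$ of $Z-Z^-$ and row $i$ of $Z'(1)/p$ are $O(e^{-\ell_i(1)\operatorname{Re}p})$. Enlarge $k_*$ so that $J$, $Z^-(0)$ and $Z(0)$ are close to $I$. Then $Z'(1)$ is invertible, because $v^TZ'(1)=0$ would give $v^TZ\equiv0$.

By (3), $W=T\Psi$ solves $(\Sigma W')'+\Phi W'-p^2W=G\Psi'(0)$. Multiplying by $Z$ and integrating by parts gives

$$NJ=-\frac1{2k}Z'(1)\Sigma(1)W(1),\qquad N(p):=Z(0)\sigma+\int_0^1Z\Gamma\,dy.$$

Thus, for $\operatorname{Re}k>k_*$, the number $s$ is a closed-loop eigenvalue exactly when $\det N(p)=0$. Moreover,

$$|(NJ)_{ij}|\lesssim|p/k|\,\big(1+\|K(1,\cdot)\|_{L^2}\big)\,e^{-(\ell_i(1)-\ell_j(1))\operatorname{Re}p}.\tag{8}$$

The exponentials cancel in each term of the determinant, so

$$|\det N|\lesssim|p/k|^n\big(1+\|K(1,\cdot)\|_{L^2}\big)^n.\tag{9}$$

### B. The trace coefficient near the uncontrolled end

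Take $a\in(0,1]$ with

$$\ell_n(a)\le\min_j\big(\ell_{j+1}(1)-\ell_j(1)\big).\tag{10}$$

Define $N_a=Z^-(0)\sigma+\int_0^aZ^-\Gamma\,dy$. Row $i$ of $N-N_a$ is $O_K(e^{-\ell_i(a)\operatorname{Re}p})$.

Let $I_0$ be the modified Bessel function, and let $\Gamma^0$ be strictly lower triangular with

$$\Gamma^0_{ij}=-m_{ij}\frac{I_0(\sqrt c\,\ell_i)-1}{d_i\sqrt{\epsilon_i}},\qquad m_{ij}=\frac{\phi_{ij}(0)\sigma_i\sigma_j}{\sigma_j^2-\sigma_i^2}\quad(i>j).$$

For $0<\eta\le1$ put

$$\rho=(1+\eta)\sqrt c,\qquad\omega=\rho\big/\min_{[0,a]}\sqrt{\epsilon_n},\qquad\|f\|_\omega=\|e^{-\omega x}f\|_{L^2(0,a)}.$$

**Lemma 2.** *If $\eta\sqrt c$ exceeds a constant depending only on the plant, then every kernel, regardless of its size, satisfies*

$$\|\Gamma^0\|_\omega\lesssim(\eta\sqrt c)^{-1/2},\qquad\|\Gamma-\Gamma^0\|_\omega\lesssim(\eta\sqrt c)^{-1}.$$

*Proof.* The first bound follows from $I_0(\sqrt c\,\ell_i(x))\le e^{\omega x/(1+\eta)}$.

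On $\operatorname{Re}p\ge\rho$, the function $k=\sqrt{p-\sqrt c}\,\sqrt{p+\sqrt c}$ satisfies $\operatorname{Re}k\ge\eta\sqrt c$ and $|k|^2\ge\eta|p|^2/2$. Fix $i>j$. By (8) and (10),

$$(N_aJ)_{ij}=O_K(e^{-\ell_i(a)\operatorname{Re}p}).\tag{11}$$

The expansions of $Z^-$ and $J$ also give

$$(N_aJ)_{ij}=m_{ij}\Big(\frac1k-\frac1p\Big)+R(p)+\int_0^ae^{-p\ell_i(y)}\big(d_i\Gamma_{ij}(y)+r(y,p)[\Gamma(y)]\big)dy.$$

Here $R$ and the linear form $r(y,p)$ are holomorphic in $p$, with $|R|\lesssim\eta^{-1}|p|^{-2}$ and $|r|\lesssim\eta^{-1/2}|p|^{-1}$. By the Paley–Wiener theorem they are Laplace transforms of functions $\check R$ and $\check r(y,\cdot)$ on $t>0$ with

$$\|e^{-\rho t}\check R\|_{L^2}\lesssim\eta^{-1}\rho^{-3/2},\qquad\sup_y\|e^{-\rho t}\check r(y,\cdot)\|_{L^2}\lesssim(\eta\rho)^{-1/2}.$$

The function $1/k-1/p$ is the transform of $I_0(\sqrt c\,t)-1$. Apply (U) to (11) and set $t=\ell_i(x)$. For a.e. $x\in(0,a)$ we obtain

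$$d_i\sqrt{\epsilon_i}\,(\Gamma_{ij}-\Gamma^0_{ij})(x)=-\check R(\ell_i(x))-\int_0^x\check r\big(y,\ell_i(x)-\ell_i(y)\big)[\Gamma(y)]\,dy.$$

Since $\rho(\ell_i(x)-\ell_i(y))\le\omega(x-y)$, the Hilbert–Schmidt bound for the integral operator yields

$$\|\Gamma-\Gamma^0\|_\omega\lesssim\eta^{-1}\rho^{-3/2}+(\eta\rho)^{-1/2}\big(\|\Gamma^0\|_\omega+\|\Gamma-\Gamma^0\|_\omega\big).$$

The last term can be absorbed when $\eta\sqrt c$ is large. ∎

### C. The loop gain

Now take $a=\eta$ small, and define

$$p_0=\frac{\sigma_1}{\sigma_n}\sqrt c,\qquad F=\frac{\det N}{\det(Z^-(0)\sigma)},\qquad F_0=\frac{\det N_\eta}{\det(Z^-(0)\sigma)}.$$

The next lemma shows that $c(F_0-1)$ develops a singularity at $p_0$, which corresponds to $s=\theta_*c$.

**Lemma 3.** *Assume $\phi_{1n}(0)\phi_{n1}(0)\ne0$. There are $A_1\ge1$ and $\eta_0>0$ such that, for $c^{-1/6}\le\eta\le\eta_0$ and $A_1\eta\le\tau\le1$,*

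$$c\,|F_0(p)-1|\lesssim\tau^{-1/2}\qquad\text{if }\operatorname{Re}p\ge(1+\tau)p_0,\tag{12}$$

$$1+c\,|F_0(p)-1|\gtrsim\tau^{-1/2}\qquad\text{if }p=(1+\tau)p_0.\tag{13}$$

*Proof.* On $[0,\eta]$ we have $\ell_i(y)=(1+O(\eta))y/\sigma_i$, and $\omega=(1+O(\eta))\sqrt c/\sigma_n$. If $A_1$ is large, it follows that $\ell_1(y)\operatorname{Re}p-\omega y\gtrsim\tau\sqrt c\,y$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\int_0^\eta e^{-\ell_1\operatorname{Re}p}|\Gamma-\Gamma^0|\lesssim(\tau\sqrt c)^{-1/2}(\eta\sqrt c)^{-1}\le c^{-1/2}.\tag{14}$$

Together with $I_0(t)\lesssim e^t/\sqrt t$, this gives

$$\mu:=\int_0^\eta e^{-\ell_1\operatorname{Re}p}|\Gamma|\lesssim(\tau c)^{-1/2}.$$

In particular $\mu$ is small. By (7),

$$Z^-(0)^{-1}Z^-(y)=E(y)+\frac{E(y)M(y)-M(0)E(y)}p+O\big(|p|^{-2}e^{-\ell_1(y)\operatorname{Re}p}\big).$$

Hence $F_0=\det(I+X_0+X_1)$, where $X_0=\sigma^{-1}\int_0^\eta E\Gamma=O(\mu)$ is strictly lower triangular and $X_1=O(\mu/|p|)$. Factoring out $\det(I+X_0)=1$ gives $F_0=1+\operatorname{tr}X_1+O(\mu^2/|p|)$. This proves (12). Since $\tau\ge c^{-1/6}$, it also gives

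$$F_0-1=\sum_{i>j}\frac1{p\sigma_j}\int_0^\eta\big(E_j(y)M_{ji}(y)-M_{ji}(0)E_i(y)\big)\Gamma^0_{ij}(y)\,dy+O(c^{-1}),\tag{15}$$

where we used (14) to replace $\Gamma$ by $\Gamma^0$.

Let $p=(1+\tau)p_0$. For $(h,i)\ne(1,n)$ and small $\eta_0$, we have $p\ell_h(y)-\sqrt c\,\ell_i(y)\gtrsim\sqrt c\,y$. Therefore every term of (15) is $O(c^{-1})$, except

$$\frac1{p\sigma_1}\int_0^\eta E_1M_{1n}\Gamma^0_{n1}\,dy.$$

Because $M_{1n}(0)m_{n1}\ne0$, this integrand has constant sign. The interval $1\le\tau\sqrt c\,y\le2$ lies in $[0,\eta]$, and on it $p\ell_1-\sqrt c\,\ell_n=O(1)$. Also $I_0(t)-1\gtrsim e^t/\sqrt t$ for $t$ bounded away from zero. So the integrand has modulus $\gtrsim\sqrt\tau$ on that interval, and the term has modulus $\gtrsim c^{-1}\tau^{-1/2}$. ∎

### D. Proof of Theorem 1

Suppose that (4) holds and that there is no eigenvalue with $\operatorname{Re}s>\theta c$. We reach a contradiction for large $c$. Set

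$$\eta=(\log c)^{-5},\qquad\nu=\frac{2nc}{(\log c)^{17}},\qquad\zeta=\frac{p^2}{p_0^2}-1,\qquad 2r_0=\frac{\theta_*-\theta}{1+\theta_*}.$$

The half-plane $\operatorname{Re}s>\theta c$ is $\operatorname{Re}\zeta>-2r_0$, and $F$ has no zeros there. By (9), $|F|\le e^\nu$ there and also on $\operatorname{Re}p\ge2p_0$.

*Step 1: $F$ and $F_0$ are close far to the right.* The function $(F-F_0)e^{\ell_1(\eta)p}$ is $O_K(1)$ on $\operatorname{Re}p\ge2p_0$. The maximum principle for bounded functions on a half-plane gives

$$|F-F_0|\le2\exp\big(\nu-\ell_1(\eta)(\operatorname{Re}p-2p_0)\big).$$

We have $\operatorname{Re}p\ge p_0\sqrt{1+\operatorname{Re}\zeta}$. Hence, for a large constant $A_2$,

$$|F-F_0|\le2e^{-\nu}\qquad\text{when}\quad\operatorname{Re}\zeta\ge\zeta_2:=\frac{A_2\nu^2}{\eta^2c}.$$

*Step 2: they remain close near $\zeta=0$.* Choose the branch of $\log F$ on $\operatorname{Re}\zeta>-2r_0$ that is principal for $\operatorname{Re}\zeta\ge\zeta_2$. By (12), $F_0$ is uniformly close to $1$ on $\operatorname{Re}\zeta\ge\zeta_1:=3A_1\eta$, and we take its principal logarithm there. The functions

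$$q=\frac{\log F}{2\nu-\log F},\qquad q_0=\frac{\log F_0}{2\nu-\log F_0}$$

are holomorphic and bounded by $1$ on their respective half-planes. On $\operatorname{Re}\zeta=\zeta_2$ they differ by at most $2e^{-\nu}$. The three-lines theorem gives, on the real interval $\mathcal I=[2\zeta_1,r_0]$,

$$|q-q_0|\le2e^{-\nu\zeta_1/\zeta_2},\qquad\frac{\nu\zeta_1}{\zeta_2}\gtrsim\frac{\eta^3c}{\nu}\gtrsim(\log c)^2.$$

*Step 3: the singularity is too sharp.* The function $f=2\nu cq$ is holomorphic and bounded by $c^2$ on $|\zeta|<2r_0$. By Step 2, uniformly on $\mathcal I$,

$$f=(1+o(1))\,c(F_0-1)+o(1).$$

Apply Lemma 3 with $\tau=\sqrt{1+\zeta}-1\in[\zeta/3,\zeta/2]$. It gives

$$\int_{\mathcal I}|f|\lesssim1,\qquad|f(2\zeta_1)|\gtrsim\eta^{-1/2}=(\log c)^{5/2}.$$

The Taylor polynomial $P$ of $f$ at $0$, of degree $m=\lceil3\log c\rceil$, satisfies $|f-P|\le c^22^{-m}\le1$ on $\mathcal I$. Markov's inequality states that $\max_{\mathcal I}|P'|\le2m^2|\mathcal I|^{-1}\max_{\mathcal I}|P|$. It implies

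$$\max_{\mathcal I}|P|\le\frac{8m^2}{|\mathcal I|}\int_{\mathcal I}|P|\lesssim(\log c)^2.$$

This contradicts the lower bound on $|f(2\zeta_1)|$. ∎

## IV. Plants for which every kernel fails (proof of Theorem 2)

We construct real values of $s$ at which the characteristic function does not depend on the artificial data, and we make it negative at one of them. Write $g=G_{21}$, $k=\sqrt s$ and $p_i=\sqrt{s+c_i}$, with $s>0$.

### A. Choice of the coefficients

Choose $t_*\in(\sqrt{1+\theta},\beta)$ with $t_*/(\beta-t_*)\in\frac12+2\mathbb N$. Then choose $\Omega$ so large that $\mathcal J=[t_*,t_*e^{5\pi/\Omega}]$ lies in $(1,\beta)$ and

$$\Big|\frac{\pi t}{\beta-t}-\frac{\pi t_*}{\beta-t_*}\Big|\le0.04\qquad(t\in\mathcal J).\tag{16}$$

Put $a=(1-1/\beta)/2$. Let $\lambda_0\ge0$ be smooth and supported in $[0,a/4]$, with $\lambda_0(0)=1$. Let $\chi$ be smooth, zero on $[0,a/2]$, positive on $(a/2,1]$, and equal to $1$ near $a$. Define

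$$\phi_0(x)=\chi(x)(a-x)^{m+1}\sin\big(\Omega\log(a-x)\big)\quad(x<a),\qquad\phi_0(x)=0\quad(x\ge a).$$

Write $\int_0^\infty z^{m+1+i\Omega}e^{-z}dz=\gamma e^{i\vartheta}$, where $\gamma>0$ because the gamma function has no zeros. Substituting $z=\nu(a-y)$ shows that, as $\nu\to\infty$,

$$\int\phi_0(y)e^{\nu y}(1+o(1))\,dy=\gamma e^{\nu a}\nu^{-m-2}\big(\sin(\vartheta-\Omega\log\nu)+o(1)\big),\tag{17}$$

provided the $o(1)$ on the left is uniform on $[a/2,a]$.

### B. The part of $g$ common to all kernels

For $\kappa>0$ define

$$\mathcal G_\kappa f(x)=-\frac\beta{2\kappa}\int_0^{2a}\big(e^{-\beta\kappa|x-y|}-e^{-\beta\kappa(x+y)}\big)f(y)\,dy.$$

This function solves $\beta^{-2}v''-\kappa^2v=f\mathbf 1_{(0,2a)}$, with $v(0)=0$ and $v'(0)=-\beta^2\int_0^{2a}e^{-\beta\kappa y}f\,dy$.

Let $\psi_2=\delta_2\mathcal G_k\big(\lambda_0\sinh(k\,\cdot)/k\big)$. Let $\psi_1$ solve $\psi_1''-k^2\psi_1=-\delta_1\phi_0\psi_2'$ with $\psi_1(0)=0$ and $\psi_1'(0)=1$. On the support of $\lambda_0$ we have $\psi_1=\sinh(kx)/k$, so $\mathcal A\psi=s\psi$. Since $\beta>1$, the functions $\psi_2$, $\psi_2'$ and $\psi_1$ are $O(e^{kx})$ for $k\ge1$.

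By (3), $w=T\psi$ satisfies $\beta^{-2}w_2''-p_2^2w_2=g$. Multiply by $\sinh(\beta p_2(1-y))/\sinh(\beta p_2)$ and integrate. As $s\to\infty$,

$$\int_0^1e^{-\beta p_2y}g(y)\,dy=\delta_2\int\lambda_0(z)e^{-\beta kz}\frac{\sinh kz}k\,dz+O_K\big(p_2e^{-(\beta-1)p_2}\big).$$

Put $H(v)=I_0(\sqrt{c_2v})$ for $v>0$, and $H(v)=0$ otherwise. As a function of $p_2$, $e^{-t_0k}/k$ is the Laplace transform of $H(t^2-t_0^2)$. By (U), for a.e. $y\in(0,2a)$,

$$g(y)=\frac{\delta_2\beta}2\int\lambda_0(z)\Big[H\big(\beta^2y^2-(\beta-1)^2z^2\big)-H\big(\beta^2y^2-(\beta+1)^2z^2\big)\Big]dz.\tag{18}$$

### C. A sign test

Let $v$ solve $\beta^{-2}v''-p_2^2v=g$ with $v(0)=v(1)=0$, and set

$$\Delta(s)=1-\delta_1\int\phi_0(y)\frac{\sinh(p_1(1-y))}{\sinh p_1}v'(y)\,dy.\tag{19}$$

Every zero of $\Delta$ is a closed-loop eigenvalue. To see this, take $w_2=v$ and solve $w_1''-p_1^2w_1=-\delta_1\phi_0v'$ with $w_1(0)=0$ and $w_1'(0)=1$. Then $w_1(1)=\Delta(s)\sinh(p_1)/p_1$. By (3) and ODE uniqueness, $w=Tu$, where $\mathcal Au=su$ and $u$ has the same Cauchy data as $w$.

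The function $\Delta$ is real and continuous. It tends to $1$ as $s\to\infty$, because $\|v'\|_\infty=O(\|g\|_\infty/p_2)$. Thus $\Delta(s)<0$ forces a real eigenvalue larger than $s$.

On $[0,2a]$, the difference $v-\mathcal G_{p_2}g$ is a multiple of $\sinh(\beta p_2y)$. We may therefore replace $v$ by $\mathcal G_{p_2}g$ in (19) at every zero of

$$\Theta(s)=\int\phi_0(y)\sinh(p_1(1-y))\cosh(\beta p_2y)\,dy.$$

By (18), the value of $\Delta$ at such a zero is the same for all kernels.

By (17), $\Theta$ is a positive factor times $\sin(\vartheta-\Omega\log(\beta p_2-p_1))+o(1)$ as $s\to\infty$. So it has arbitrarily large zeros. When $C=cI$, it depends only on $p=\sqrt{s+c}$. In that variable it has a sequence of zeros $z_j\to\infty$, independent of $c$, with $z_{j+1}/z_j\to e^{\pi/\Omega}$.

### D. Proof of Theorem 2

*Part (a).* Formula (18) gives $g(y)=O(e^{\beta\sqrt c\,y})$ on $[0,2a]$. Laplace's method at $z=0$, with $I_0(t)\sim e^t/\sqrt{2\pi t}$, shows that for $\alpha=\beta\pm1$

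$$\int\lambda_0(z)H(\beta^2y^2-\alpha^2z^2)\,dz=(1+o(1))\frac{e^{\beta\sqrt c\,y}}{2\alpha\sqrt c}$$

as $c\to\infty$, uniformly on $[a/4,2a]$. On that interval, therefore,

$$g(y)=(g_0+o(1))c^{-1/2}e^{\beta\sqrt c\,y},\qquad g_0=\frac{\delta_2\beta}{2(\beta^2-1)}>0.$$

For $p=t\sqrt c$, uniformly in $t\in\mathcal J$ and $x\in[a/2,a]$, it follows that

$$\begin{aligned}(\mathcal G_pg)'(x)&=\frac{\beta^2}2\int_0^{2a}\big(\operatorname{sgn}(x-y)e^{-\beta p|x-y|}-e^{-\beta p(x+y)}\big)g(y)\,dy\\&=\frac{\beta g_0}{2c}\Big(\frac1{t+1}-\frac1{t-1}+o(1)\Big)e^{\beta\sqrt c\,x}.\end{aligned}$$

If $t\sqrt c$ is one of the $z_j$, then (17) and (19), with $\nu=(\beta-t)\sqrt c$, give

$$\Delta\big((t^2-1)c\big)=1+\frac{\delta_1\beta g_0\gamma\,e^{\nu a}}{c\,(t^2-1)\,\nu^{m+2}}\big(\sin(\vartheta-\Omega\log\nu)+o(1)\big).\tag{20}$$

For every large $c$, the interval $\sqrt c\,\mathcal J$ contains four consecutive $z_j$. The phase in (20) has derivative $\Omega t/(\beta-t)$ with respect to $\log t$. By (16), its increment between consecutive $z_j$ is within $0.05$ of $\pi/2$ modulo $2\pi$. At one of the four points the sine is thus at most $-1/\sqrt2+0.15<-1/2$.

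The prefactor in (20) tends to infinity. Hence $\Delta<0$ at that point, for every kernel. Since $(t^2-1)c>\theta c$, part (a) follows.

*Part (b).* Fix $C$ and write (18) as $g=\delta_2g_1$. For $y$ near $[a/2,a]$ and $z\le a/4$, both arguments of $H$ are positive. Since $H$ is smooth and strictly convex on $(0,\infty)$, the function $g_1$ is smooth there and $g_1'>0$.

As $s\to\infty$, $p_2^2(\mathcal G_{p_2}g_1)'\to-g_1'$ uniformly on $[a/2,a]$. At large zeros of $\Theta$ we obtain

$$\Delta(s)=1+\delta_1\delta_2\,p_2^{-2}\int\phi_0(y)e^{-p_1y}\big(g_1'(y)+o(1)\big)dy,$$

where the integral does not depend on $\delta_2$. The function $\phi_0$ has a constant nonzero sign just to the right of $a/2$, and that part of the integral dominates. So the integral is nonzero at a sufficiently large zero $s$. Choose $\delta_2$ so that $\Delta(s)<0$. ∎

## V. The kernel equations and a corrected design (proof of Theorem 3)

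### A. Construction of the kernels

We follow the first-order reduction of [1] and treat two cases together:

1. $\Sigma$ is constant and $\tilde\Phi=\Phi$.
2. $\Sigma$ is arbitrary and $\tilde\Phi=\operatorname{diag}(\phi_{ii})$.

In the second case the off-diagonal entries of $K(x,x)$ remove the advection coupling, as they remove source terms in [3].

Let $S=\Sigma^{1/2}$, and define $P$ and $\tilde P$ by

$$SP+PS=\tfrac12\Sigma'+\Phi,\qquad S\tilde P+\tilde PS=\tfrac12\Sigma'+\tilde\Phi.$$

Put $\mathcal D=S\partial_x+P$, $\tilde{\mathcal D}=S\partial_x+\tilde P$, $Q=\Lambda-SP'-P^2$ and $\tilde Q=-C-S\tilde P'-\tilde P^2$. Then $\mathcal A=\mathcal D^2+Q$, and the differential operator on the right of (3) is $\tilde{\mathcal D}^2+\tilde Q$.

On $0\le\xi\le x\le1$, consider

$$\begin{aligned}S(x)K_x+(KS(\xi))_\xi&=L-\tilde P(x)K+KP(\xi),\\S(x)L_x-(LS(\xi))_\xi&=KQ(\xi)-\tilde Q(x)K-\tilde P(x)L-LP(\xi),\end{aligned}\tag{21}$$

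with boundary conditions

$$\begin{gathered}SK-KS=\tilde P-P,\qquad SL+LS=\tilde Q-Q\qquad\text{on }\xi=x,\\K_{ij}(x,0)=0\quad(i\le j),\qquad K_{ij}(1,\xi)=l_{ij}(\xi)\quad(i>j).\end{gathered}\tag{22}$$

The first condition is consistent because $\tilde P-P$ has zero diagonal. For $\tilde\Phi=\Phi$, this is the system of [1, Sec. IV].

The characteristic fields of $K_{ij}$ and $L_{ij}$ are $(\sqrt{\epsilon_i(x)},\pm\sqrt{\epsilon_j(\xi)})$, respectively. Integrate from the data (22), against the field for $K_{ij}$ with $i>j$ and along the field otherwise. Choose $\alpha<1$ such that $\alpha\sqrt{\epsilon_j/\epsilon_i}>1$ on $[0,1]$ whenever $j<i$.

In case 1, set $h=x-\alpha\xi$. In case 2, the matrices $\tilde P$ and $\tilde Q$ are diagonal, so the rows of (21) decouple, and for row $i$ we set $h=\ell_i(x)-\alpha\ell_i(\xi)$. In both cases $h$ increases at a uniformly positive rate along each path of integration.

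With $\Upsilon=\sqrt{1+\bar c}$ and unknowns $(K,L/\Upsilon)$, all zero-order coefficients are $O(\Upsilon)$. The integral equations are therefore a contraction in the supremum norm with weight $e^{-A_3\Upsilon h}$, for a large constant $A_3$. Their unique bounded solution satisfies (6).

It remains to verify (3). Write $\mathcal Lv=\int_0^xL(x,\xi)v(\xi)\,d\xi$. Each entry of $K$ and $L$ is Lipschitz along its characteristics, which justifies integration by parts along them. For $u,v\in H^1$ with $u(0)=0$, this shows that $Tv,\mathcal Lu\in H^1$ and

$$\tilde{\mathcal D}Tv=T\mathcal Dv-\mathcal Lv-K(x,0)S(0)v(0),\tag{23}$$

$$\tilde{\mathcal D}\mathcal Lu+\mathcal L\mathcal Du=\tilde QTu-TQu.\tag{24}$$

For $u\in H^2$ with $u(0)=0$, apply (23) first to $u$ and then to $\mathcal Du$, and use (24). We get $Tu\in H^2$ and

$$(\tilde{\mathcal D}^2+\tilde Q)Tu=T\mathcal Au-K(x,0)\Sigma(0)u'(0).$$

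This is (3) with $G=-K(x,0)\Sigma(0)$. Part (a) and the existence claim in part (c) follow.

### B. Sharpness of the growth rate

Let $\Sigma$ be constant. Extend $\Phi$ and $\Lambda$, with the same regularity, to an interval $[0,X]$ so long that

$$\ell_n(1)\le\min_j\big(\ell_{j+1}(X)-\ell_j(X)\big).$$

Construct a kernel there with zero artificial data. Its restriction to $x\le1$ is a kernel for the original plant and is bounded by $\exp O(\sqrt c)$.

Fix $\eta\in(0,1]$. The proof of Lemma 2 applies on $[0,X]$ with $a=1$. It gives $\|e^{-\omega x}\Gamma\|_{L^2(0,1)}\to0$ as $c\to\infty$, where $\omega=(1+\eta)\sqrt c/\sigma_n$.

Return to $[0,1]$. For $\operatorname{Re}p\ge(1+\eta)p_0$ we have $|Z(y)|\lesssim e^{-\omega y}$. Hence $N=\sigma+o(1)$ uniformly there, and $N$ is invertible for large $c$. So there is no eigenvalue with $\operatorname{Re}s+c\ge(1+\eta)^2(1+\theta_*)c$. Since $\eta$ is arbitrary, part (b) follows.

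### C. Stability of the corrected design

On $\{u\in H^1:u(0)=0\}$, both $\mathcal D$ and $\tilde{\mathcal D}$ are isomorphisms onto $L^2$. By (23),

$$\tilde{\mathcal D}T=(T-\mathcal L\mathcal D^{-1})\mathcal D.$$

The operator in parentheses is a Volterra operator of the second kind, so $T$ is an isomorphism of this space. By (3) and unique solvability of the Cauchy problems, $T$ is also an isomorphism of $\{u\in H^2:u(0)=0\}$. Thus the closed loop is conjugate to

$$w_t=(\Sigma w_x)_x+\tilde\Phi w_x-Cw-Gw_x(0,t),\qquad w(0,t)=w(1,t)=0.$$

The generator is a self-adjoint Dirichlet operator plus a perturbation bounded from $H^{7/4}$ to $L^2$. It has compact resolvent and generates an analytic semigroup on $L^2$ and, by interpolation, on $H^1_0$. Its eigenvalues therefore determine its growth bound.

As in [5], the target is a cascade. The first component $w_i$ of an eigenfunction that is not identically zero solves

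$$(\epsilon_iw_i')'+\phi_{ii}w_i'=(s+c_i)w_i,\qquad w_i(0)=w_i(1)=0.$$

This scalar operator is self-adjoint and negative definite with the weight $\exp\int_0^x\phi_{ii}/\epsilon_i$. Hence $s<-c_i$, which proves part (c). ∎

The same cascade argument shows that the original target of [1] is stable whenever $\Phi$ is lower triangular.

## VI. Conclusion

The stability theorem of [1] does not hold for general advection matrices. Under the generic condition $\phi_{1n}(0)\phi_{n1}(0)\ne0$, large damping $cI$ produces growth at a rate at least proportional to $c$ for every kernel satisfying (4). For the plants of Theorem 2(a), no kernel avoids this. The link with hyperbolic kernel equations found in [1] remains useful: it gives rapid stabilization of every plant (1) once only the diagonal of $\Phi$ is kept in the target.

Two questions are left open. One is whether gains violating (4) can stabilize the plants of Theorem 1 with the original target. The other is whether a single plant can defeat that target for all choices of unequal damping constants, since in Theorem 2(b) the reaction coefficient depends on $C$.
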